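# Successive Convex Approximation with Recycled Samples: Near-Optimal Sample Complexity in Moderate Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many independent samples are needed to find an $\epsilon$-KKT point of a stochastic non-convex problem in $\mathbb R^d$ with known smooth non-convex constraints. We assume smooth losses with bounded gradients, a feasible start, and a parameterized Mangasarian–Fromovitz constraint qualification (MFCQ). Recursive momentum methods use $\tilde O(\epsilon^{-3})$ samples, and uniform convergence gives $\tilde O(d\epsilon^{-2})$. We give a feasible successive convex approximation method that reweights and reuses its samples and needs only
$$\tilde O\big(\epsilon^{-2}+\sqrt d\,\epsilon^{-3/2}\big)$$
of them, at the price of $\tilde O(\sqrt d\,\epsilon^{-3})$ gradient evaluations. The sample size does not depend on the MFCQ constants. For $d\le1/\epsilon$ it is optimal up to logarithms among all estimators, so non-convexity then has essentially no statistical cost. For all $d\le\epsilon^{-3}$, it is optimal up to logarithms for the underlying task of tracking the gradient along an adaptively chosen path of length $1/\epsilon$. The main tool answers $k$ adaptively chosen bounded mean queries to accuracy $\alpha$ from $\tilde O(\alpha^{-2}+\sqrt k/\alpha)$ samples.

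## I. Introduction

### A. Background

Consider the problem
$$F^\star=\min_{x\in\mathbb R^d}\ F(x):=U(x)+u(x)\quad\text{s.t.}\quad g_j(x)\le0,\ \ j=1,\dots,J,\tag{$\mathcal P$}$$
where $U(x)=\mathbb E f(x,\xi)$. The losses $f(\cdot,\xi)$ and the known constraints $g_j$ are smooth and may be non-convex, and $u$ is known and convex. The law of $\xi$ is available only through independent samples. Throughout, $\epsilon$ bounds the *norm* of the Karush–Kuhn–Tucker (KKT) residual, so the tolerance of [1] is our $\epsilon^2$.

Successive convex approximation (SCA) solves $(\mathcal P)$ through convex inner approximations and keeps all iterates feasible [2]. Idrees, Arora and Rajawat [1] combined it with the recursive momentum tracker of [3]. Their CoSTA algorithm uses $\tilde O(\epsilon^{-3})$ samples, improving on the $O(\epsilon^{-4})$ of level-constrained methods [4]. The exponent 3 is also attained without constraints [5], with non-convex projections [6], and by other methods for functional constraints [7], [8].

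This exponent is usually called optimal because of the lower bound in [9]. That bound concerns high-dimensional problems and algorithms that use each sample in a single round. It does not cover methods that keep working on stored samples, as is also noted in [10]. The number of gradient evaluations and the number of samples are different resources [11]. In SCA the distinction is natural, since a surrogate is built from a sampled *function*, which can be evaluated again.

The difficulty with reuse is that the iterates become dependent on the data. One remedy is uniform convergence of gradients, which costs $\tilde O(d\epsilon^{-2})$ samples [12]. Another is to randomize the algorithm, as in adaptive data analysis and differential privacy [13], [14]. The best general bound of this kind that we know answers $k$ adaptive queries to accuracy $\alpha$ with $\tilde O(\sqrt k/\alpha^2)$ samples [14]. Even with variance reduction, it leads to $\tilde O(\sqrt d\,\epsilon^{-5/2})$. This is the geometric mean of $d\epsilon^{-2}$ and $\epsilon^{-3}$, so it never improves on both. The population guarantee of the private method in [15] likewise retains an $\epsilon^{-3}$ term.

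Both remedies prevent the empirical averages from becoming biased, and for that goal the order $\sqrt k/\alpha^2$ cannot be improved [16]. We instead allow a bias much larger than the target accuracy, and remove it by learning weights for the samples.

### B. Contributions

The rates below suppress the smoothness, gradient and initial-gap constants.

- *Fewer samples for $(\mathcal P)$.* Under Assumptions 1–4, the proposed Recycled SCA (ReSCA) algorithm finds an $\epsilon$-KKT point from $\tilde O(\epsilon^{-2}+\sqrt d\,\epsilon^{-3/2})$ samples (Theorem 3). This improves polynomially on $\min\{\epsilon^{-3},d\epsilon^{-2}\}$ whenever $d=\epsilon^{-a}$ with $0<a<3$. To our knowledge, the bound is new even without constraints.
- *A reusable mean estimator.* We answer $k$ adaptive bounded queries from $\tilde O(\alpha^{-2}+\sqrt k/\alpha)$ samples (Theorem 1).
- *Lower bounds.* The sample size of ReSCA is optimal up to logarithms for $d\le1/\epsilon$. On a bounded feasible set, a global initialization extends optimality to $d\le\epsilon^{-4/3}$. For all $d\le\epsilon^{-3}$, no gradient tracker for arbitrary adaptive paths of length $1/\epsilon$ improves on ours by more than logarithms (Proposition 1 and Theorem 4).

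**Table I.** Independent samples needed, up to logarithms, for smooth losses with bounded gradients.

| Method | Samples | At $d=1/\epsilon$ | Remarks |
|---|---|---|---|
| Level-constrained [4] | $\epsilon^{-4}$ | $\epsilon^{-4}$ | Needs only $U$ smooth |
| CoSTA [1]; also [6]–[8] | $\epsilon^{-3}$ | $\epsilon^{-3}$ | One pass, dimension-free |
| Uniform convergence [12] | $d\epsilon^{-2}$ | $\epsilon^{-3}$ | Bounded domain |
| **ReSCA** | $\epsilon^{-2}+\sqrt d\,\epsilon^{-3/2}$ | $\epsilon^{-2}$ | Convex subproblems only |
| **ReSCA, global start** | $\epsilon^{-2}+d^{3/5}\epsilon^{-6/5}$ | $\epsilon^{-2}$ | Bounded domain, one global solve |
| Lower bound | $\epsilon^{-2}$ | $\epsilon^{-2}$ | Every estimator |

Several ingredients are borrowed. Checking answers against a holdout comes from [13]. Updating only after a failed noisy test comes from [17], and charging the stability loss only to those tests is the principle of [17], [18]. Lemma 3 adapts the generalization arguments of [14], [19]. Reweighting is related to survey calibration [20], and undoing selection bias to data fission [21]. The tracker uses a dyadic decomposition, as in [15], and the reduction from vector to scalar queries of [22].

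The new ingredient is a chain of sample blocks that reweight one another, together with a single potential that bounds all their corrections.

### C. Notation and Organization

Norms are Euclidean unless marked otherwise, and $\operatorname{clip}$ is projection onto $[-1,1]$. The letters $c,C$, with or without subscripts, denote positive absolute constants. The notation $\tilde O$ hides powers of logarithms of the dimension, accuracy, confidence and size parameters. In sample bounds it hides no dependence on $J$ or on the MFCQ constants.

Section II gives an example, and Section III presents the algorithm and assumptions. Sections IV and V prove the upper and lower bounds. Section VI concludes.

## II. Motivating Example

In the trajectory planning problem of [1], the vector $x$ lists the waypoints of several vehicles. The loss $f(x,\xi)$ is the control energy under one member $\xi$ of an ensemble of ocean forecasts. Collision avoidance gives known non-convex constraints.

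A new sample requires a new forecast. Evaluating a stored forecast along another trajectory is cheap by comparison, and the dimension is only twice the total number of waypoints. The natural question is therefore how large the ensemble must be.

Estimating the gradient at one fixed trajectory takes order $\epsilon^{-2}$ forecasts in the worst case. Under the assumptions below, and when $d\le1/\epsilon$, the same number suffices up to logarithms for the whole optimization.

## III. Proposed Algorithm

### A. Problem

Let $\mathcal X$ be the feasible set of $(\mathcal P)$. Smooth convex constraints are included among the $g_j$. The *sample complexity* of an algorithm is the number of independent copies of $\xi$ that it draws. It may evaluate $\nabla f(\cdot,\xi)$ repeatedly for each copy. The constants $L,G,\Delta$ used below are specified in Section III-C.

### B. Proposed Algorithm

ReSCA has three layers: a scalar estimator, a gradient tracker, and an SCA loop.

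**1) Reusable estimator.** A *query* is a measurable function $q(\xi)\in[-1,1]$, and the goal is to estimate $\mathbb Eq$. Let $k$ be the number of queries, $\alpha$ the accuracy and $\delta$ the failure probability.

Let $K$ be the least positive integer with $(4K+3)2^{-(K-1)/2}\le\alpha$. For a sufficiently large $C_0$, set
$$R=2^{K-1},\quad \eta=R^{-1/2},\quad \nu=C_0\log\frac{k}{\alpha\delta},\quad n=\Big\lceil\frac{64\nu^2}{\eta}\sqrt{k+4R(K+1)}\Big\rceil.\tag{1}$$
Draw independent blocks $S_0,\dots,S_K$ of $n$ samples each. Write $\mathbb E_l$ for the average over $S_l$. Block $l$ carries a function $h_l(\xi)$ and provides the weighted estimate
$$M_l(q)=\mathbb E_l\big[(1+\operatorname{clip}h_l)\,q\big].$$
Only the values of $h_l$ on $S_l$ need to be stored. For real $D$, the procedure $\mathrm{Test}(D)$ *fires* with probability $1/(1+e^{-\nu D/\eta})$, using fresh randomness.

> **Algorithm 1: Estimator$(k,\alpha,\delta)$.** Initially all $h_l=0$ and $B=0$. On receiving $q$:
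>
> 1. Go through the pairs $(l,\sigma)\in\{0,\dots,K-1\}\times\{\pm1\}$ in a fixed order, running $\mathrm{Test}\big(\sigma[M_{l+1}(q)-M_l(q)]-3\eta\big)$. If none fires, go to Step 3.
> 2. At the first test that fires, make a *correction at level $l$*:
> $$h_l\leftarrow h_l+\sigma\eta q,\qquad h_{l+1}\leftarrow h_{l+1}-\tfrac12\sigma\eta q,\qquad B\leftarrow B+2^l.$$
> If $B\ge R$, *abort*, answering $0$ to this and all later queries. Otherwise return to Step 1.
> 3. Scan $a=-2,-2+\eta,\dots$ up to the first grid point that is at least $2$. Return the first $a$ for which $\mathrm{Test}(a-M_0(q))$ fires, or the last grid point if none does.

Block $0$ supplies the answers and is the most exposed to overfitting. Each higher block takes part in geometrically fewer corrections. The top block takes part in none unless the algorithm aborts.

**2) Gradient tracker.** The tracker receives points $x_1,x_2,\dots\in\mathcal X$ with cumulative lengths $s_t=\sum_{t'<t}\|x_{t'+1}-x_{t'}\|\le P$. Its target accuracy is $\beta\le G$. Put $I=\lceil\log_2(2G/\beta)\rceil$ and, for $0\le i\le I$,
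$$\ell_i=2^{-i}\frac GL,\qquad G_i=2^{1-i}G,\qquad k_i=1+\Big\lfloor\frac P{\ell_i}\Big\rfloor,$$
$$\beta'=\frac{\beta}{4(I+1)},\qquad \kappa^2=2\log\frac{8dG\sum_ik_i}{\beta'\delta}.$$
Scale $i$ has its own independent copy of Estimator$\big(dk_i,\ \beta'/(\kappa G_i),\ \delta/(2I+2)\big)$.

> **Algorithm 2: Tracker$(P,\beta,\delta)$.** On receiving $x_t$, go through $i=0,\dots,I$. If $t=1$ or $\lfloor s_t/\ell_i\rfloor\ne\lfloor s_{t-1}/\ell_i\rfloor$, refresh scale $i$:
>
> 1. Set $y_i=x_t$. Let $V_i(\xi)=\nabla f(y_i,\xi)-\nabla f(y_{i-1},\xi)$, omitting the second term when $i=0$.
> 2. Draw a uniformly random orthonormal basis $e_1,\dots,e_d$. Submit the queries $q_b=\operatorname{clip}\big(\sqrt d\langle e_b,V_i\rangle/(\kappa G_i)\big)$, $b=1,\dots,d$, to estimator $i$.
> 3. From its answers $a_b$, form $\hat V_i=\frac{\kappa G_i}{\sqrt d}\sum_ba_be_b$.
>
> Return $z_t$, the projection of $\sum_i\hat V_i$ onto the ball of radius $G$ about the origin.

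**3) SCA loop.** Given convex surrogates $\tilde g_j$, define $\bar g_j(x)=\tilde g_j(x,x_t)+\frac L2\|x-x_t\|^2$ and solve
$$\hat x_t=\arg\min_x\ \langle z_t,x-x_t\rangle+L\|x-x_t\|^2+u(x)\quad\text{s.t.}\quad\bar g_j(x)\le0\ \ \forall j.\tag{$\mathcal P_t$}$$
Strongly convex constraint models are familiar from [4], [23]. Here they make the required gradient accuracy independent of the multipliers.

> **Algorithm 3: ReSCA.** Set $P=16\Delta/\epsilon$ and start Tracker$(P,\epsilon/16,\delta)$. For $t=1,2,\dots$:
>
> 1. Obtain $z_t$ and solve $(\mathcal P_t)$, with multipliers $\lambda_t$. Put $w_t=\hat x_t-x_t$ and $r_t=L(2+\|\lambda_t\|_1)\|w_t\|$.
> 2. If $r_t\le\epsilon/4$, return $(\hat x_t,\lambda_t)$.
> 3. If $s_t+\|w_t\|>P$, return $(x_t,0)$. Otherwise set $x_{t+1}=\hat x_t$.

### C. Assumptions

**Assumption 1.** Every $f(\cdot,\xi)$ and every $g_j$ is $L$-smooth on $\mathbb R^d$, with gradient norm at most $G$ on the convex hull of $\mathcal X$. The function $u:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz.

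**Assumption 2.** A point $x_1\in\mathcal X$ with $F(x_1)-F^\star\le\Delta$ is given.

**Assumption 3** (parameterized MFCQ [1]). There are $\chi,\rho>0$ such that each $x\in\mathcal X$ has a unit vector $e$ with $\langle\nabla g_j(x),e\rangle\le-\rho$ whenever $g_j(x)\ge-\chi$.

**Assumption 4.** For $y\in\mathcal X$, the known surrogate $\tilde g_j(\cdot,y)$ is convex and $L$-smooth. It majorizes $g_j$ on $\mathbb R^d$ and has the same value and gradient at $y$.

The quadratic upper model of $g_j$ always satisfies Assumption 4. Smoothness and bounded gradients for every $\xi$ are also assumed in the adaptive-step theorem of [1]. They are stronger than mean-squared smoothness and bounded variance.

### D. Approximate Optimality

For $x\in\mathcal X$ and $\lambda\in\mathbb R^J_+$, let
$$\pi(x,\lambda)=\min_{v\in\partial u(x)}\Big\|\nabla U(x)+v+\sum_j\lambda_j\nabla g_j(x)\Big\|.$$
The pair $(x,\lambda)$ is *$\epsilon$-KKT* if
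$$\pi(x,\lambda)\le\epsilon\qquad\text{and}\qquad-\sum_j\lambda_jg_j(x)\le\epsilon^2/L.\tag{2}$$

## IV. Complexity Analysis

Lemmas 1–3 lead to the guarantee for the estimator in Theorem 1. Theorem 2 transfers it to the tracker. Lemma 4 analyzes one SCA step, and Theorem 3 combines these results.

Let $\phi(y)=\int_0^y(1+\operatorname{clip}v)\,dv$. Its derivative is 1-Lipschitz, and
$$|\phi(y)|\le2|y|,\qquad y+a|y|\le\phi(y)+a^2/2\quad(0\le a\le1).\tag{3}$$
The analysis of Algorithm 1 uses the potential
$$\Psi=-\sum_{l=0}^K2^l\,\mathbb E_l\,\phi(h_l).$$
A correction increases $B$ by at most $R$, so $B<2R$ at all times. The update rule then gives, for every $\xi$,
$$\sum_l2^lh_l(\xi)=0,\qquad 2^l|h_l(\xi)|\le\eta B\le2/\eta.\tag{4}$$

Call a run of $\mathrm{Test}(D)$ *faulty* if it fires with $D<-\eta$, or does not fire with $D>\eta$. Given the past, this has probability at most $e^{-\nu}$.

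**Lemma 1.** If no test is faulty, then $\Psi\ge\eta^2B$ at all times. In particular, an abort then implies $\Psi\ge1$.

*Proof.* At a correction, $\sigma[M_{l+1}(q)-M_l(q)]\ge2\eta$. Since $\phi'$ is 1-Lipschitz and $|q|\le1$, the potential increases by at least
$$-2^l\Big(\sigma\eta M_l(q)+\frac{\eta^2}2\Big)+2^{l+1}\Big(\frac{\sigma\eta}2M_{l+1}(q)-\frac{\eta^2}8\Big)\ge2^l\eta^2.$$
Initially $\Psi=B=0$. ∎

We next show that $\Psi$ is unlikely to reach 1. Fix a deterministic rule that chooses each query from the earlier answers. Let $\tau$ be the *transcript*, the sequence of all test outcomes. It determines the answers, the queries and the functions $h_l$, without reference to the samples. Define
$$m_l=4R2^{-l}+k\mathbf 1_{\{l=0\}},\qquad\theta_l=\frac{16\nu^2\sqrt{m_l}}{n\eta}.$$
The choice of $n$ in (1) gives
$$\sum_l2^l\theta_l^2\le\tfrac1{16},\qquad\text{and hence}\qquad\theta_l\le\tfrac14.\tag{5}$$

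**Lemma 2.** Let two fixed data sets differ in one sample of block $l$, and let $\tau,\tau'$ be their transcripts. For every function $\psi$ with values in $[0,H]$,
$$\mathbb E\psi(\tau)\le e^{\theta_l}\,\mathbb E\psi(\tau')+2He^{-\nu}.$$

The reason is that at most $m_l$ of the tests involving block $l$ can fire. The proof is in Appendix A.

**Lemma 3.** The final potential satisfies $\Pr(\Psi\ge1)\le26(K+1)e^{-\nu}/\eta$.

*Proof.* Write $S$ for the whole data set, and let
$$W(\tau,S)=\exp\big(2\nu\min\{\Psi(\tau,S)-1,0\}\big)\le1.$$
With $\tau$ fixed, replacing one sample changes $\Psi$ by at most $8/(n\eta)$, by (3) and (4). It therefore changes $\log W$ by at most $16\nu/(n\eta)\le\theta_l$.

Let $\xi$ be a given sample of block $l$, and let $\xi'$ be a fresh independent sample. Obtain $S'$ by replacing $\xi$ with $\xi'$, and let $\tau'$ be a transcript generated from $S'$. Let $\psi_\tau$ be the positive or the negative part of the final $h_l$. It is bounded by $H_l=2^{1-l}/\eta$.

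Apply Lemma 2 conditionally on $(S,\xi')$, and then replace $S$ by $S'$ inside $W$. This gives
$$\mathbb E[\psi_\tau(\xi')W(\tau,S)]\le e^{2\theta_l}\,\mathbb E[\psi_{\tau'}(\xi')W(\tau',S')]+2H_le^{-\nu}.$$
The same inequality holds with the two expectations interchanged. By exchangeability of $\xi$ and $\xi'$, the expectation on the right equals $\mathbb E[\psi_\tau(\xi)W(\tau,S)]$.

Use the upper bound for the positive part and the lower bound for the negative part. Since $|e^{\pm2\theta_l}-1|\le4\theta_l\le1$, (3) yields
$$\begin{aligned}\mathbb E[h_l(\xi')W]&\le\mathbb E\big[(h_l(\xi)+4\theta_l|h_l(\xi)|)W\big]+4H_le^{-\nu}\\&\le\mathbb E[\phi(h_l(\xi))W]+8\theta_l^2\,\mathbb EW+4H_le^{-\nu}.\end{aligned}$$
Average over the samples of block $l$, multiply by $2^l$, and sum over $l$. The left side vanishes by (4). Using (5), we obtain
$$\mathbb E\big[(\Psi-\tfrac12)W\big]\le8(K+1)e^{-\nu}/\eta.$$

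The integrand is at least $\frac12$ when $\Psi\ge1$, and is nonnegative when $\Psi\ge\frac12$. When $\Psi<\frac12$, we have $W\le e^{-\nu}$ and $\Psi-\frac12\ge-5(K+1)/\eta$. Hence $\frac12\Pr(\Psi\ge1)\le13(K+1)e^{-\nu}/\eta$. ∎

**Theorem 1.** Let $\alpha,\delta\in(0,\frac12]$. Suppose at most $k$ queries with values in $[-1,1]$ are submitted. They may depend on the law of $\xi$, on earlier answers, and on randomness independent of the estimator's samples and coins. Algorithm 1 uses
$$O\Big(\Big(\frac1{\alpha^2}+\frac{\sqrt k}\alpha\Big)\log^6\frac k{\alpha\delta}\Big)$$
samples. With probability at least $1-\delta$, every answer is within $\alpha$ of the mean of its query.

*Proof.* Condition on the outside randomness, so that the query rule is deterministic. At most $Q=2K(k+R)+k(4/\eta+2)$ tests are run. By Lemmas 1 and 3, there is no faulty test and no abort, except with probability $(Q+26(K+1)/\eta)e^{-\nu}$.

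Consider an auxiliary run with the same samples and coins, in which tests at level $K-1$ never fire. Its queries are independent of $S_K$. By Hoeffding's inequality, they all satisfy $|\mathbb E_Kq-\mathbb Eq|\le\eta$, except with probability $2ke^{-n\eta^2/2}\le2ke^{-\nu}$.

A correction at level $K-1$ causes an abort. So if the real run does not abort, it coincides with the auxiliary run and has $h_K=0$.

On these events, whenever Step 3 is reached,
$$|M_K(q)-\mathbb Eq|\le\eta,\qquad|M_{l+1}(q)-M_l(q)|\le4\eta\quad(0\le l<K).$$
A scan with no faulty test returns $a$ with $|a-M_0(q)|\le2\eta$. The total error is at most $(4K+3)\eta\le\alpha$.

Finally, $K=O(\log(1/\alpha))$ and $1/\eta=O(K/\alpha)$. The total failure probability is thus at most $(k/\alpha)^Ce^{-\nu}\le\delta$ for large $C_0$. The sample count $(K+1)n$ follows from (1). ∎

The answers need not be close to the unweighted empirical means of the data set. This is why the limitation in [16] does not apply.

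**Theorem 2.** Let Assumption 1 hold, $0<\beta\le G$ and $\delta\in(0,\frac12]$. Let a path in $\mathcal X$ of length at most $P$ be chosen adaptively, in the sense of Theorem 1. Algorithm 2 uses
$$\tilde O\Big(\frac{G^2}{\beta^2}+\frac{\sqrt{d\,(G^2+GLP)}}\beta\Big)\tag{6}$$
samples. With probability at least $1-\delta$, it satisfies $\|z_t-\nabla U(x_t)\|\le\beta$ for all $t$.

*Proof.* The anchor $y_i$ is the first iterate whose cumulative length lies in the current dyadic interval of length $\ell_i$. These intervals are nested. Hence a refresh of scale $i-1$ also refreshes scale $i$, and
$$\|y_i-y_{i-1}\|\le\ell_{i-1},\qquad\|x_t-y_I\|\le\ell_I\le\beta/(2L).$$
It follows that $\|V_i\|\le G_i$ and $\sum_i\mathbb E_\xi V_i=\nabla U(y_I)$.

Scale $i$ is refreshed at most $k_i$ times. Its tolerance $\alpha_i=\beta'/(\kappa G_i)$ is below $\frac12$, because $G_i>\beta/2$. The samples and coins of the other estimators, and the random bases, are independent of those of estimator $i$. By Theorem 1, all scalar answers are accurate with probability at least $1-\delta/2$.

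At one refresh, let $V_i'=\frac{\kappa G_i}{\sqrt d}\sum_bq_be_b$. Accurate answers give $\|\hat V_i-\mathbb E_\xi V_i'\|\le\beta'$. For fixed $\xi$, the spherical cap bound shows that some coordinate is clipped with probability at most $2de^{-\kappa^2/2}$. Also $\|V_i-V_i'\|\le G_i\le2G$. Markov's inequality over the basis gives
$$\Pr\big(\|\mathbb E_\xi(V_i-V_i')\|>\beta'\big)\le\frac{4dG}{\beta'}e^{-\kappa^2/2}=\frac{\delta}{2\sum_ik_i}.$$
So with probability at least $1-\delta$, the error before projection is always at most $2(I+1)\beta'+\beta/2=\beta$. Projection cannot increase it.

By Theorem 1, estimator $i$ holds
$$\tilde O\Big(4^{-i}\frac{G^2}{\beta^2}+2^{-i/2}\frac{\sqrt{d(G^2+GLP)}}\beta\Big)\tag{7}$$
samples. Summing over $i$ gives (6). ∎

**Lemma 4.** Let Assumptions 1, 3 and 4 hold, $x_t\in\mathcal X$ and $\|z_t\|\le G$. Put $b_t=\|z_t-\nabla U(x_t)\|$ and
$$\gamma=\min\Big\{\frac\rho{2L},\frac\chi{G+\rho}\Big\},\qquad\Lambda=\frac{2(G+L\gamma)^2}{L\gamma\rho}.$$
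Then $(\mathcal P_t)$ has a primal–dual solution, with $\hat x_t\in\mathcal X$ and $\|\lambda_t\|_1\le\Lambda$. Moreover,
$$F(\hat x_t)\le F(x_t)-(r_t/2-b_t)\|w_t\|,\tag{8}$$
$$\pi(\hat x_t,\lambda_t)\le b_t+3r_t,\qquad-\sum_j\lambda_{t,j}\,g_j(\hat x_t)\le\frac{3r_t^2}{4L}.\tag{9}$$

The proof is in Appendix B. The multiplier bound follows the Slater-point argument of [1]. Inequality (8) bounds the *length* of the path, which is all that the tracker's sample size depends on.

**Theorem 3.** Let Assumptions 1–4 hold, $0<\epsilon\le G$ and $\delta\in(0,\frac12]$. ReSCA uses
$$N=\tilde O\Big(\frac{G^2}{\epsilon^2}+\frac{G\sqrt d}\epsilon+\frac{\sqrt{d\,GL\Delta}}{\epsilon^{3/2}}\Big)\tag{10}$$
samples, a number independent of $J$, $\chi$ and $\rho$, and has the following properties.

1. All iterates and the output are feasible. The output is $\epsilon$-KKT with probability at least $1-\delta$.
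2. The second condition in (2) always holds. If $\delta\le\epsilon/(16G)$, the output also satisfies $\mathbb E\,\pi\le\epsilon$.
3. At most $1+64(2+\Lambda)L\Delta/\epsilon^2$ convex subproblems are solved. For fixed $G,L,\Delta$, the number of loss-gradient evaluations is $\tilde O(\sqrt d\,\epsilon^{-3})$.

*Proof.* Feasibility follows from Lemma 4 by induction. Step 3 keeps the path length at most $P$, so Theorem 2 applies. It gives (10), and $b_t\le\epsilon/16$ for all $t$ with probability at least $1-\delta$.

Every accepted step has $\|w_t\|>\epsilon/(4L(2+\Lambda))$. Since the total length is at most $P$, the algorithm terminates within the stated number of subproblems.

Suppose the tracker is accurate. Whenever $r_t>\epsilon/4$, (8) gives $F(\hat x_t)\le F(x_t)-\epsilon\|w_t\|/16$. Summing and using the feasibility of $\hat x_t$,
$$s_t+\|w_t\|\le\frac{16}\epsilon\big(F(x_1)-F(\hat x_t)\big)\le P.$$
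The algorithm therefore returns in Step 2. By (9), its output has $\pi\le13\epsilon/16$ and satisfies (2).

Even if the tracker fails, a return in Step 2 satisfies the second condition in (2) and has $\pi\le2G+3\epsilon/4\le3G$. A return in Step 3 has $\lambda=0$ and $\pi\le2G$. Thus $\mathbb E\pi\le13\epsilon/16+3G\delta$, which proves the second claim.

Each refresh of scale $i$ takes at most two gradients per sample of that scale. Multiply (7) by $k_i=O(2^i/\epsilon)$ and sum, using $2^I=O(1/\epsilon)$. This gives the gradient count. ∎

A better starting point shortens the path and so reduces the sample size further.

**Corollary 1.** Let Assumptions 1, 3 and 4 hold, let $0<\epsilon\le G$, and let $\mathcal X\neq\emptyset$ lie in a ball of radius $D$. Start ReSCA at a global minimizer over $\mathcal X$ of an empirical objective built from separate samples. With probability at least $1-\delta$, this gives an $\epsilon$-KKT point from a total of
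$$\tilde O\Big(\frac{G^2}{\epsilon^2}+\frac{G\sqrt d}\epsilon+\frac{(G^2LD)^{2/5}d^{3/5}}{\epsilon^{6/5}}\Big)$$
samples. The initialization need not be computationally efficient.

*Proof.* Use $N_0$ samples for the initialization and fix $x_0\in\mathcal X$. Apply Hoeffding's inequality to $f(x,\xi)-f(x_0,\xi)$ on a $(D/N_0)$-net of $\mathcal X$ with at most $(3N_0)^d$ points. With probability $1-\delta/2$, Assumption 2 then holds with $\Delta=\tilde O(GD\sqrt{d/N_0})$. Substitute this in (10), with confidence $\delta/2$, and take $N_0=\lceil(G^2LD)^{2/5}d^{3/5}\epsilon^{-6/5}\rceil$. ∎

**Corollary 2.** In Theorem 3, replace smoothness of the individual losses by $L$-smoothness of $U$, keeping unbiased sample gradients of norm at most $G$. With a one-scale tracker, claims 1 and 2 hold with
$$N=\tilde O\Big(\frac{G^2}{\epsilon^2}+\frac{G\sqrt d}\epsilon+\frac{G\sqrt{dL\Delta}}{\epsilon^2}\Big).$$

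*Proof.* Keep only scale $I$, and use it to estimate $\mathbb E\nabla f(y_I,\xi)$ directly, with norm bound $G$. It is refreshed $O(1+L\Delta/\epsilon^2)$ times, so Theorem 1 gives the sample count. The rest of the analysis uses only the smoothness of $U$. ∎

## V. Lower Bounds

In this section an algorithm may see each sampled loss in full. The first bound is standard; compare [11].

**Proposition 1.** Let $\epsilon\le G/16$ and $\Delta\ge2\epsilon^2/L$. In any dimension, finding an $\epsilon$-KKT point with probability $2/3$ on all problems satisfying Assumptions 1–4 requires $\Omega(G^2/\epsilon^2)$ samples. So does estimating one gradient to accuracy $\epsilon$.

*Proof.* Take $u=0$, the constraint $g_1\equiv-1$, and the origin as starting point. With $y$ the first coordinate of $x$, let $f(x,\xi)=H(y)-\xi y$, where $H'(y)=\frac G2\operatorname{clip}(2Ly/G)$. Let $\xi\in\{\pm G/2\}$ have mean $2\epsilon$ or $-2\epsilon$. The initial gap is $2\epsilon^2/L$.

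The two population gradients differ by $4\epsilon$ everywhere, so either task distinguishes the two laws. Their Kullback–Leibler divergence is $O(\epsilon^2/G^2)$. Pinsker's inequality completes the proof. ∎

For fixed $G,L,\Delta,D$, Theorem 3 is thus optimal up to logarithms when $d\le1/\epsilon$, and Corollary 1 when $d\le\epsilon^{-4/3}$. The next result shows that the dimension-dependent term is unavoidable for tracking.

**Theorem 4.** Let $G=L=1$, $\mathcal X=\mathbb R^d$, $\beta\le c$ and $C\le P\le d$. Suppose a tracker uses $N$ samples. Suppose also that, for every loss distribution satisfying Assumption 1 and every adaptive path of length at most $P$, all its answers are $\beta$-accurate with probability at least $2/3$. Then
$$N\ge c\,\min\Big\{\frac{\sqrt{dP}}\beta,\ \frac P{\beta^2}\Big\}.$$

The proof, in Appendix C, adapts interactive fingerprinting [24] with a beta prior [25]. The path identifies the sampled losses from the answers, and then moves to points where those losses carry no information.

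Take $P=1/\beta$, the order of length needed by ReSCA. Proposition 1 covers $d\le1/\beta$ and Theorem 4 covers larger $d$. Together with Theorem 2, they show that the sample complexity of tracking is
$$\tilde\Theta\big(\beta^{-2}+\sqrt d\,\beta^{-3/2}\big)\qquad\text{for all }1\le d\le\beta^{-3}.$$
Theorem 4 does not give a lower bound for finding KKT points, since an optimizer chooses its own path.

## VI. Conclusion

For smooth losses with bounded gradients and known constraints satisfying the parameterized MFCQ, a feasible SCA method needs only $\tilde O(\epsilon^{-2}+\sqrt d\,\epsilon^{-3/2})$ samples. When $d\le1/\epsilon$, this matches the cost of estimating one gradient, up to logarithms. The MFCQ constants affect the number of subproblems but not the amount of data.

The method uses more gradient evaluations than CoSTA, its constants and logarithmic factors are large, and we have not tested it numerically. We have also not determined the optimal sample complexity of finding KKT points beyond the dimension ranges stated after Proposition 1.

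## Appendix A: Proof of Lemma 2

Let $\mathsf P,\mathsf Q$ be the laws of $\tau,\tau'$. They have the same finite support. Given a transcript prefix, the two runs have the same query, the same weight functions and the same next test.

Call a test *sensitive* if it involves $M_l$. Other tests have the same law in both runs. Replacing a sample changes $M_l(q)$ by at most $4/n$. It therefore changes the log-odds of a sensitive test by at most $\zeta=4\nu/(n\eta)$.

Since $B<2R$, there are at most $4R2^{-l}$ corrections at levels $l-1$ and $l$ together. Step 3 involves only block 0 and fires at most $k$ times. So at most $m_l$ sensitive tests fire in any transcript.

Put $p=1/(2\zeta\sqrt{m_l})=2\nu/\theta_l$. Then $p\ge2$ and $p\zeta\le\frac12$. Consider a sensitive test with outcome $Y\in\{0,1\}$. Let $a$ be its firing probability under $\mathsf Q$, and let $y\in[-\zeta,\zeta]$ be the difference of the log-odds. Its likelihood ratio is $\mathcal R=e^{yY}/(1+a(e^y-1))$, and
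$$\mathbb E_{\mathsf Q}\big[\mathcal R^pe^{-p^2\zeta^2Y}\mid\text{prefix}\big]=\frac{1-a+ae^{py-p^2\zeta^2}}{(1+a(e^y-1))^p}\le1.$$
Indeed, the numerator is at most $1+apy$, because $e^{v-v^2}\le1+v$ for $|v|\le\frac12$. The denominator is at least $1+apy$, by Bernoulli's inequality and $e^y-1\ge y$.

Multiplying along the transcript gives $\mathbb E_{\mathsf Q}(\mathsf P/\mathsf Q)^p\le e^{p^2\zeta^2m_l}=e^{1/4}$. Hence
$$\mathsf P\big(\mathsf P/\mathsf Q>e^{\theta_l}\big)\le e^{1/4-(p-1)\theta_l}\le2e^{-\nu}.$$
Splitting $\mathbb E_{\mathsf P}\psi$ over this event and its complement proves the lemma. ∎

## Appendix B: Proof of Lemma 4

Let $e$ be the MFCQ direction at $x_t$, and put $\tilde x=x_t+\gamma e$. Each $\bar g_j$ is $2L$-smooth and agrees with $g_j$ to first order at $x_t$. Thus
$$\bar g_j(\tilde x)\le\begin{cases}-\gamma\rho+L\gamma^2,&g_j(x_t)\ge-\chi,\\-\chi+\gamma G+L\gamma^2,&\text{otherwise.}\end{cases}$$
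Both bounds are at most $-\gamma\rho/2$. So Slater's condition holds, and the strongly convex problem $(\mathcal P_t)$ has a primal–dual solution. Since $g_j\le\bar g_j$, we have $\hat x_t\in\mathcal X$.

Let
$$\Phi(x)=\langle z_t,x-x_t\rangle+L\|x-x_t\|^2+u(x)-u(x_t),\qquad\mathcal L=\Phi+\sum_j\lambda_{t,j}\bar g_j.$$
Then $\hat x_t$ minimizes $\mathcal L$, and $\mathcal L(\hat x_t)=\Phi(\hat x_t)$. Consequently,
$$-G^2/L\le\Phi(\hat x_t)\le\mathcal L(\tilde x)\le2G\gamma+L\gamma^2-\tfrac12\gamma\rho\|\lambda_t\|_1,$$
which gives $\|\lambda_t\|_1\le\Lambda$.

The function $\mathcal L$ is $L(2+\|\lambda_t\|_1)$-strongly convex, and $\mathcal L(x_t)\le0$. Therefore $\Phi(\hat x_t)\le-r_t\|w_t\|/2$. Smoothness of $U$ gives $F(\hat x_t)-F(x_t)\le\Phi(\hat x_t)+b_t\|w_t\|$, which proves (8).

For some $v\in\partial u(\hat x_t)$,
$$z_t+2Lw_t+v+\sum_j\lambda_{t,j}\nabla\bar g_j(\hat x_t)=0.$$
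The difference $\bar g_j-g_j$ is $3L$-smooth, with zero value and gradient at $x_t$. Hence
$$\pi(\hat x_t,\lambda_t)\le b_t+3L(1+\|\lambda_t\|_1)\|w_t\|\le b_t+3r_t.$$
Finally, complementary slackness in $(\mathcal P_t)$ gives
$$-\sum_j\lambda_{t,j}g_j(\hat x_t)=\sum_j\lambda_{t,j}(\bar g_j-g_j)(\hat x_t)\le\tfrac32L\|\lambda_t\|_1\|w_t\|^2\le\frac{3r_t^2}{4L}.\qquad∎$$

## Appendix C: Proof of Theorem 4

Put $T=\lfloor P/16\rfloor$, which is at least a large absolute constant. By leaving coordinates unused, we may assume $T\le d\le c_2T/\beta^2$ for a small constant $c_2$. It then suffices to prove $N\ge c\sqrt{dT}/\beta$.

*The random instance.* Call a pair $\omega=(t,A)$, with $1\le t\le T$ and $A\subseteq\{1,\dots,d\}$, a *site*. There are at most $4^d$ sites. By a volume argument, they can be assigned points $x_\omega$ in the ball of radius 8 at mutual distances at least 2.

Let $m=2d/T\ge2$. Independently for each site, draw $\mu^\omega\in[-1,1]^d$ with independent coordinates satisfying $(1+\mu^\omega_b)/2\sim\mathrm{Beta}(m/2,m/2)$. Given $\mu^\omega$, draw $v_1^\omega,\dots,v_d^\omega\in\{\pm1\}^d$ with independent entries and mean $\mu^\omega$. The loss of *type* $i\in\{1,\dots,d\}$ is
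$$f_i(x)=\frac{c_0}{\sqrt d}\sum_{\omega=(t,A):\ i\notin A}\big(1-\|x-x_\omega\|^2\big)_+^3\,\langle x-x_\omega,v_i^\omega\rangle.$$
The summands are nonzero on disjoint balls. So $f_i$ is 1-smooth and 1-Lipschitz for a small absolute constant $c_0$.

A sample is the loss of a uniformly random type with probability $p$, chosen below, and the zero loss otherwise. Thus
$$\nabla U(x_\omega)=\frac{c_0p}{\sqrt d}\cdot\frac1d\sum_{i\notin A}v_i^\omega.\tag{11}$$

Let $Z^\omega$ be the matrix with rows $v_i^\omega-\mu^\omega$. For suitable $c_1,C_1$, with probability at least $0.95$ all sites satisfy
$$\|\mu^\omega\|\ge c_1\sqrt T,\qquad\|Z^\omega\|_{\rm op}\le C_1\sqrt d.\tag{12}$$
For the first bound, each coordinate of $\mu^\omega$ has density at most $\sqrt{m/(2\pi)}$. The failure probability at one site is therefore at most $(2ec_1^2)^{d/2}$. The second bound fails at one site with probability at most $2e^{-3d}$, by the standard norm bound for matrices with independent bounded centered entries [26, Thm. 4.4.5]. A union bound gives (12).

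Set $p=16\beta\sqrt{d/T}/(c_0c_1)$. This is at most 1 when $c_2$ is small.

*The path.* Start with $A_1=\emptyset$. In round $t$, present the point of site $(t,A_t)$, and write $\mu_t,v_{t,i}$ for the variables of that site. Let $a_t$ be the tracker's answer scaled to unit length, or a fixed unit vector if the answer is zero. Define the scores
$$X_{t,i}=\mathbf 1_{\{i\notin A_t\}}\langle a_t,v_{t,i}-\mu_t\rangle.$$
Form $A_{t+1}$ by adding to $A_t$ every type whose cumulative score exceeds $10\sqrt T$. The path has length at most $16T\le P$.

*Three likely events.* Let $\mathcal S$ be the set of sampled types. Let $\mathcal F_t$ be generated by the tracker's randomness, the list of sampled types, all vectors occurring in the sampled losses, and all variables of sites from rounds before $t$. Both $A_t$ and $a_t$ are $\mathcal F_t$-measurable.

First, Markov's inequality gives $|\mathcal S|\le20pN$ with probability at least $0.95$.

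Second, for $i\notin\mathcal S$, the scores are martingale differences with conditional variance at most 1. By Kolmogorov's inequality, such a type enters $A_{T+1}$ with probability at most $0.01$. Hence $|A_{T+1}\setminus\mathcal S|\le d/4$ with probability at least $0.96$.

Third, put $n_t=|\mathcal S\setminus A_t|$. Given $\mathcal F_t$, beta conjugacy shows that $\mu_t$ has mean $\sum_{i\in\mathcal S\setminus A_t}v_{t,i}/(m+n_t)$. Its coordinates are independent, with variances at most $1/(m+n_t)$. Thus
$$Y_t=m\langle a_t,\mu_t\rangle-\sum_{i\in\mathcal S}X_{t,i}=(m+n_t)\big\langle a_t,\mu_t-\mathbb E[\mu_t\mid\mathcal F_t]\big\rangle$$
is a martingale difference with conditional variance at most $m+n_t\le3d$. So $\sum_tY_t\le10\sqrt{dT}$ with probability at least $0.97$.

With positive probability, these three events, (12), and the success of the tracker all occur. Fix such an outcome.

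*Counting scores.* We claim that $|\mathcal S|\ge cd$. We may assume $|\mathcal S|\le d/4$, so that $|A_t|\le d/2$ for all $t$.

By (11) and (12), the answer in round $t$, multiplied by $\sqrt d/(c_0p)$, is within
$$c_1\sqrt T/16+C_1\le c_1\sqrt T/8$$
of $(1-|A_t|/d)\mu_t$. The latter vector has norm at least $c_1\sqrt T/2$. Hence $\langle a_t,\mu_t\rangle\ge\|\mu_t\|/2\ge c_1\sqrt T/2$, and
$$\sum_t\sum_{i\in\mathcal S}X_{t,i}\ge c_1d\sqrt T-10\sqrt{dT}.\tag{13}$$

On the other hand, the total score of a type is at most $10\sqrt T$, apart from its score in the round in which it is added. Let $u_t=|\mathcal S\cap(A_{t+1}\setminus A_t)|$. By (12), the round-$t$ scores of these $u_t$ types sum to at most $C_1\sqrt{du_t}$. Since $\sum_tu_t\le|\mathcal S|$,
$$\sum_t\sum_{i\in\mathcal S}X_{t,i}\le10|\mathcal S|\sqrt T+C_1\sqrt{dT|\mathcal S|}.\tag{14}$$
Because $d\ge T$ is large, (13) and (14) imply $|\mathcal S|\ge cd$. Therefore $N\ge cd/(20p)=\Omega(\sqrt{dT}/\beta)$. ∎
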